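# Stochastic Optimization of Lipschitz Losses with a Strongly Convex Expectation: The Minimax Rate over All Norms Is Θ(1/n^{2/3})

Claude

*Autonomous unpublished manuscript*

## Abstract

For $G$-Lipschitz losses, $\lambda$-strong convexity is known to give an $O(G^2/[\lambda n])$ excess risk in two situations: when every loss is strongly convex, in any norm, and when only the expected loss is strongly convex, in the Euclidean norm. In this work, we determine the rate when the norm is arbitrary, the expected loss is strongly convex, and the individual losses need not be convex. First, we show that mirror descent attains $O(G^2/[\lambda n^{2/3}])$ in every finite-dimensional normed space, with no dependence on the dimension or the geometry. Second, we prove that in the worst case over such spaces no learner does better, even if it sees each sampled loss in its entirety. More precisely, the minimax risk over norms within a factor $\sqrt K$ of a Euclidean norm is $\Theta\big(\frac{G^2}{\lambda}\min\{K/n,\,n^{-2/3}\}\big)$. The hard instances have non-convex losses, and their dimension grows rapidly with $n$. Finally, the same lower bound holds for methods that make $n$ exact gradient queries to a single Lipschitz, strongly convex function.

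## 1. Introduction

We consider the stochastic optimization problem
$$\min_{w\in\mathcal W}\;F(w)=\mathbb E_{f\sim\mathbb P}[f(w)],$$
where $\mathcal W$ is a convex subset of a normed space and $\mathbb P$ is an unknown distribution over functions. A learner receives $n$ independent draws $f_1,\dots,f_n$ and returns $\widehat w\in\mathcal W$. Its excess risk is $F(\widehat w)-F_*$, where $F_*=\min_{\mathcal W}F$. The two standard learners are empirical risk minimization (ERM), which minimizes $\frac1n\sum_if_i$, and stochastic approximation (SA), which uses one gradient of each $f_i$.

Strong convexity is the usual route to fast rates. Suppose $f$ is $G$-Lipschitz. If each $f$ is $\lambda$-strongly convex, ERM has risk $O(G^2/[\lambda n])$ (Shalev-Shwartz et al., 2009), by a proof that works in any norm. If only $F$ is strongly convex, SA has the same risk in Euclidean space, and $f$ need not even be convex (Hazan and Kale, 2011; Rakhlin et al., 2012). In other norms, the bounds for SA carry an extra factor that depends on the geometry and can be arbitrarily large (Juditsky and Nesterov, 2014).

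Zhang, Yang and Jin (2017) studied which assumptions must be placed on $f$ and which only on $F$. Their first two open problems ask for fast rates in non-Euclidean geometries and for dimension-independent bounds such as $O(1/[\lambda n])$. It is natural to ask whether both can be had together: *does strong convexity of the expected function give an $O(G^2/[\lambda n])$ risk in every norm?*

For Lipschitz losses that are not required to be convex, we show that the answer is no, and we find the correct rate. Table 1 compares our results with earlier ones.

**Table 1.** Excess risk bounds under strong convexity. Abbreviations: Lipschitz → Lip, convex → c, strongly convex → sc, smooth → sm, nonnegative → nn. Here $\kappa$ is the condition number, and $K$-Euclidean norms are defined in Assumption 4.

| | $f$ | $F$ | Norm | Learner | Risk |
|---|---|---|---|---|---|
| Shalev-Shwartz et al. (2009) | Lip & sc | – | any | ERM | $O(\frac{G^2}{\lambda n})$ |
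| Zhang et al. (2017) | nn & c & sm | Lip & sc | Euclidean | ERM | $\widetilde O(\frac dn+\frac{\kappa F_*}{n})$ |
| Hazan and Kale (2011) | Lip | sc | Euclidean | SA | $O(\frac{G^2}{\lambda n})$ |
| Juditsky and Nesterov (2014) | Lip | sc | $K$-Euclidean | SA | $O(\frac{KG^2}{\lambda n})$ |
| Theorem 1 | Lip | sc | any | SA | $O(\frac{G^2}{\lambda n^{2/3}})$ |
| Theorem 2 | Lip | sc | worst $K$-Euclidean | every learner | $\Omega(\frac{G^2}{\lambda}\min\{\frac Kn,\frac1{n^{2/3}}\})$ |
| Theorem 4 | Lip & sc | – | worst $K$-Euclidean | every SA method | $\Omega(\frac{G^2}{\lambda}\min\{\frac Kn,\frac1{n^{2/3}}\})$ |

Our contributions are as follows.

- When $f$ is Lipschitz and $F$ is strongly convex, we give an $O(G^2/[\lambda n^{2/3}])$ bound in every finite-dimensional norm, both in expectation and with high probability (Theorem 1).
- Under the same assumptions, we prove a matching worst-case lower bound for **all learners** (Theorem 2). This is our main result. It shows that the geometric factor in the analysis of SA is a statistical cost, which neither reusing samples nor unlimited computation can remove.
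- For methods limited to $n$ gradient queries, the lower bound holds without noise (Theorem 4). Thus, on Lipschitz strongly convex losses in general norms, ERM has a polynomially better worst-case rate than every SA method.

## 2. Related Work

We review the closest work on the two approaches.

### 2.1. ERM for Stochastic Optimization

The bound of Shalev-Shwartz et al. (2009) for strongly convex losses rests on stability. Klochkov and Zhivotovskiy (2021) proved a high-probability version with an extra logarithm. For losses that are merely convex, ERM can need a number of samples linear in the dimension (Feldman, 2016; Carmon et al., 2024; Burla and Livni, 2026). Zhang et al. (2017) obtain $O(1/n)$- and $O(1/n^2)$-type bounds for smooth losses in Euclidean and Hilbert spaces. They allow non-convex losses when the empirical function is convex.

When only $F$ is convex, Kale et al. (2021) show that regularized ERM can fail although SA succeeds. All the negative results above concern particular learners, in Euclidean problems that another learner solves at the usual rate.

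### 2.2. SA for Stochastic Optimization

Mirror descent is due to Nemirovski and Yudin (1983). Its $O(1/n)$ analyses under strong convexity either assume that the Bregman divergence is bounded by a multiple of the squared norm (Ghadimi and Lan, 2012; Nedić and Lee, 2014), or pay for the range of a prox-function on the unit ball (Juditsky and Nesterov, 2014). Theorem 1 modifies the weighted-averaging analysis of Lacoste-Julien et al. (2012) and Nedić and Lee (2014).

Agarwal et al. (2012) prove lower bounds for stochastic gradient oracles. Without strong convexity, the role of general norms is studied by Srebro et al. (2011), Sridharan (2012), and Bullins et al. (2026). A lower bound on the number of oracle queries does not by itself bound the number of samples, because one sampled function can be queried many times.

Our construction borrows several tools. The expected function combines the shifted maximum of Nemirovski (1994) with the tridiagonal quadratic of Nesterov (2004). It is flattened near zero as in Woodworth and Srebro (2016), which makes it a zero-chain in the sense of Carmon et al. (2020). Encryption was used to restrict an algorithm's view by Hardt and Ullman (2014) and Steinke and Ullman (2015). Our polynomial tags follow Shamir (1979) and Wegman and Carter (1981).

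## 3. Optimal Rates in General Norms

We first list the assumptions, then give the upper bound, and finally the lower bounds.

### 3.1. Assumptions

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$.

**Assumption 1** *The domain $\mathcal W\subset\mathbb R^d$ is nonempty, compact and convex.*

**Assumption 2** *The random function is $G$-Lipschitz: almost surely, $|f(w)-f(w')|\le G\|w-w'\|$ for all $w,w'\in\mathcal W$.*

**Assumption 3** *The expected function is finite and $\lambda$-strongly convex: for all $w,w'\in\mathcal W$ and $t\in[0,1]$,*
$$F(tw+(1-t)w')\le tF(w)+(1-t)F(w')-\tfrac\lambda2t(1-t)\|w-w'\|^2 .$$

Some statements also use the following measure of distance from Euclidean geometry.

**Assumption 4** *The norm is $K$-Euclidean: some inner-product norm $|\cdot|$ satisfies $|h|/\sqrt K\le\|h\|\le|h|$ for all $h$.*

A *learner* is any measurable, possibly randomized, map from $n$ functions on $\mathcal W$ to a point of $\mathcal W$. It may depend on $\mathcal W$, the norm, $G$ and $\lambda$.

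**Remark 1** We do not assume that $f$ is convex. This matches the usual setting of SA, which asks only for bounded, unbiased gradients of a strongly convex $F$.

### 3.2. Risk Bounds for SA

**Theorem 1** *Under Assumptions 1, 2 and 3, there is a learner that evaluates one gradient of each sample and satisfies*
$$\mathbb E[F(\widehat w)]-F_*\le\frac{7G^2}{\lambda n^{2/3}} .$$
*For any $0<\delta<1$, with probability at least $1-\delta$ it also satisfies*
$$F(\widehat w)-F_*\le\frac{7G^2}{\lambda n^{2/3}}+\frac{4G^2\log(1/\delta)}{\lambda n}.$$
*If Assumption 4 holds as well, stochastic gradient descent has expected excess risk at most $3KG^2/(\lambda n)$.*

**Remark 2** The first learner is mirror descent with any fixed Lipschitz, strongly convex mirror map having the same parameters as $F$. Such a map exists whenever the assumptions can be satisfied on $\mathcal W$. We make no claim about computing it efficiently. The last statement of the theorem is standard and is included for comparison.

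### 3.3. Lower Bounds

Our main theorem shows that the better of these two methods is optimal in the worst case.

**Theorem 2** *For every $n\ge1$, $K\ge1$ and $G,\lambda>0$, there exist a dimension $d$, a $K$-Euclidean norm on $\mathbb R^d$, and a polytope $\mathcal W$ with the following property. For every learner, there is a finitely supported $\mathbb P$ satisfying Assumptions 2 and 3 such that*
$$\mathbb E[F(\widehat w)]-F_*\ \ge\ \frac{G^2}{6400\,\lambda}\min\Big\{\frac Kn,\ \frac1{n^{2/3}}\Big\}.\tag{1}$$

Define
$$R_n(K)=\sup_{d,\ \|\cdot\|,\ \mathcal W}\ \inf_{\text{learner}}\ \sup_{\mathbb P}\ \big(\mathbb E[F(\widehat w)]-F_*\big),$$
where the suprema are over instances satisfying Assumptions 1–4. The value $K=\infty$ means that the norm is unrestricted.

**Corollary 3** *For all $n\ge 1$ and $K\in[1,\infty]$, with universal constants,*
$$R_n(K)=\Theta\Big(\frac{G^2}{\lambda}\min\Big\{\frac Kn,\ \frac1{n^{2/3}}\Big\}\Big).$$

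**Remark 3** The cost of the geometry grows linearly in $K$ until $K=n^{1/3}$, and then stops growing. The rate $n^{-2/3}$ already occurs for the $\ell_\infty$ norm on a suitable domain. Indeed, every finite-dimensional normed space admits a linear map $T$ into some $\ell_\infty^{d'}$ with $\|h\|/2\le\|Th\|_\infty\le\|h\|$. Transferring the instance through $T$ costs a factor of 4 in (1).

**Remark 4** The space in Theorem 2 depends on $n$, and its dimension is very large. Some growth is necessary, since every norm on $\mathbb R^d$ is $d$-Euclidean by John's theorem. The hard losses are neither convex nor smooth. Theorem 2 therefore gives no lower bound for classes that require either property of $f$.

If the learner has only gradient access, neither noise nor non-convexity is needed.

**Theorem 4** *For every $n\ge1$, $K\ge1$ and $G,\lambda>0$, there exist a finite-dimensional $K$-Euclidean norm and a polytope $\mathcal W$ with the following property. For every randomized method that queries the value and gradient of $F$ at $n$ adaptively chosen points of $\mathcal W$, inequality (1) holds for some differentiable $F$ that is $G$-Lipschitz and $\lambda$-strongly convex on $\mathcal W$.*

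**Remark 5** When each $f$ is $G$-Lipschitz and $\lambda$-strongly convex, replacing one sample moves the empirical minimizer by at most $2G/(\lambda n)$ in any norm. ERM therefore has expected risk $O(G^2/[\lambda n])$. By Theorem 4, SA has worst-case risk $\Omega(G^2/[\lambda n^{2/3}])$ on the same class. This comparison is at equal sample size and does not count the computation used by ERM.

## 4. Analysis

We explain the key idea and prove Theorem 2. The lemmas and the other theorems are proved in the appendices.

### 4.1. The Key Idea

The classical hard function is a chain with $J=n+1$ hidden links, plus the regularizer $\frac12|w|^2$. Each gradient query reveals one link. Completing the chain raises the regularizer by about $J$, so the reward for completing it must be of order $J$. With $\lambda=1$, both the risk and $G$ are then of order $J$, and the risk is about $G^2/J$.

In a weaker norm, most of the curvature along the hidden chain can be cancelled without losing strong convexity. The reward then needs to be only of order $J/K$, and the risk becomes about $KG^2/J$. The regularizer has Lipschitz constant $\sqrt{JK}$ in this norm. That is at most $J/K$ exactly when $K\le J^{1/3}$.

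The harder step is to pass from queries to samples. A sample must give nearly correct gradients at every fixed point, yet $n$ complete samples must reveal only $n$ links. To achieve this, we spread each link over many secret labels, indexed by lists of sample identifiers. A sample with identifier $z$ can turn a label whose list contains $z$ into a next-level label, whose list is a sublist not containing $z$. Each step thus uses up one sample. On the other hand, a fixed point that has reached a link contains so many labels that it works with almost every fresh sample.

### 4.2. Proof of Theorem 2

Replacing $K$ by $\min\{K,n^{1/3}\}$, we may assume $K^3\le n$. Put $J=n+1$ and $D=J/K$. Then
$$1\le K\le D\le J,\qquad \sqrt{JK}\le D.\tag{2}$$
We build an instance with $\lambda=1$ and $G=40D$, and rescale at the end.

**The domain and the norm.** Let $\Omega,\Sigma_1,\dots,\Sigma_J$ be finite sets, and let $\mathbb E_\omega$ denote the uniform average over $\Omega$. A *node of depth $j$* is a sequence $u=(u_1,\dots,u_j)\in\Sigma_1\times\dots\times\Sigma_j$. A vector $w$ has one coordinate $w(\omega,u)$ for each $\omega\in\Omega$ and each node of depth $1,\dots,J$.

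A point of the polytope $\mathcal W$ is obtained by choosing, for each $\omega$, a probability distribution on the nodes of depth $J$. The coordinate $w(\omega,u)$ is the probability of having prefix $u$.

Let $w_j(\omega)$ be the vector of depth-$j$ coordinates at $\omega$, and define
$$|w_j|^2=\mathbb E_\omega\|w_j(\omega)\|_2^2,\qquad |w|^2=\sum_{j=1}^J|w_j|^2,\qquad \|w\|=\max\Big\{\max_j|w_j|,\ \frac{|w|}{\sqrt K}\Big\}.$$
This norm is $K$-Euclidean. On $\mathcal W$ we have $|w|\le\sqrt J$, so $\frac12|w|^2$ is $D$-Lipschitz there by (2).

**The expected function.** A *target* $\theta$ assigns to each $\omega$ a node $(\theta_1(\omega),\dots,\theta_J(\omega))$. Its prefixes $\theta_{\le j}(\omega)$ are the *true* nodes at $\omega$, and all other nodes are *false*. Define the linear functionals
$$a_j(w)=\mathbb E_\omega\, w(\omega,\theta_{\le j}(\omega)),\qquad a(w)=(a_1(w),\dots,a_J(w)).$$
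They satisfy $|a_j(h)|\le|h_j|$ for every $h$, and $1\ge a_1(w)\ge\dots\ge a_J(w)\ge0$ on $\mathcal W$. Throughout, $a_{J+1}=0$.

Let $\varepsilon=1/(8J)$ and $\beta=\varepsilon/(4K)$. Let $U_1,\dots,U_J$ be independent and uniform on $[0,\varepsilon/2]$. For $a\in\mathbb R^J$, put $\Lambda_j(a)=\big((a_j-a_{j+1})^2+a_j^2/K^2\big)^{1/2}$ and
$$\Phi(a)=-\frac12\sum_{j=1}^J(a_j-\varepsilon)_+^2+K\sum_{j=1}^J(\Lambda_j(a)-2\beta)_+^2+8D\,\mathbb E_U\max_{1\le j\le J}(1-a_j-j\varepsilon-U_j).\tag{3}$$
The expected function will be
$$F_\theta(w)=\tfrac12|w|^2+\Phi(a(w)).$$

**Lemma 1** *The function $\Phi$ is continuously differentiable. For all $\Omega$, $\Sigma_j$ and $\theta$, the following hold.*

*(a) $F_\theta$ is 1-strongly convex on $\mathcal W$.*

*(b) $F_\theta(w)-\min_{\mathcal W}F_\theta\ge D(3-8a_J(w))$ for every $w\in\mathcal W$.*

*(c) If $a\in[0,1]^J$ and $\sum_{j=1}^J|a_j-a_{j+1}|\le2$, then for every $h$,*
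$$\sum_j|\partial_j\Phi(a)|\,|h_j|\le19D\|h\|,\qquad \sum_j|\partial_j\Phi(a)|\le19J .$$
*In particular, $F_\theta$ is $20D$-Lipschitz on $\mathcal W$.*

*(d) For each $t\le J$ there is a continuously differentiable $\Phi_t$, depending only on the first $t$ coordinates, that equals $\Phi$ in a neighborhood of every nonincreasing $a\in[0,1]^J$ with $a_t\le\beta$.*

**The labels.** Integers $m,N$ and a prime $p\ge5$ will be chosen later. Define
$$k_J=0,\quad k_j=m(k_{j+1}+1),\qquad \ell_J=n+1,\quad \ell_j=n+m\ell_{j+1}.$$
Let $V_j=[N]^{k_j}$ be the set of *addresses* of level $j$, and let $\Sigma_j=\mathbb F_p^{\ell_j}$. We write $z\in A$ if $z$ is an entry of $A$. For $j<J$ we parse addresses and symbols as follows.

- An address $A\in V_j$ consists of $m$ consecutive *segments* $(A^{(b)},z^{(b)})\in V_{j+1}\times[N]$, for $b=1,\dots,m$.
- A symbol $s\in\Sigma_j$ consists of $n$ initial entries, followed by $m$ *pads* $\mathrm{pad}_b(s)\in\Sigma_{j+1}$.

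Give every address $A\in V_j$ an independent uniform *label* $L_j(A)\in\Sigma_j$. Take $\Omega=V_1$, let $A_j(\omega)$ be the first $k_j$ entries of $\omega$, and define the target by
$$\theta_j(\omega)=L_j(A_j(\omega)).$$
There is a single address of level $J$. Let $Y\in\mathbb F_p$ be the last entry of its label.

Given the labels, a *record* $R$ consists of a uniform pair $(z,r)\in[N]\times\mathbb F_p$ and the following data.

1. The label $L_1(A)$ of every $A\in V_1$ with $z\notin A$.
2. The ciphertext $c_j(A,b)=L_{j+1}(A^{(b)})+\mathrm{pad}_b(L_j(A))$, for every $j<J$, $A\in V_j$ and $b$ such that $z^{(b)}=z$ and $z\notin A^{(b)}$. We call such a pair $(A,b)$ *usable*.
3. The tag $T_r(L_j(A))$ of every label, where $T_r(s)=\sum_is_ir^{i-1}\in\mathbb F_p$.

**Lemma 2** *Draw the labels, and then draw $n$ records independently given the labels. The collection of these records is independent of $Y$.*

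**The random functions.** We now turn a record into a function, using only the data in that record. Say that a node $u$ of depth $j$ is *accepted at $\omega$* if $T_r(u_i)=T_r(\theta_i(\omega))$ for all $i\le j$. True nodes are accepted, and so are prefixes of accepted nodes.

Let $\chi(x)=\min\{1,(4x/\beta-1)_+\}$. It vanishes for $x\le\beta/4$ and equals 1 for $x\ge\beta/2$. We define a score $q_j(\omega,s;w)\in[0,1]$ for the guess $\theta_j(\omega)=s$. At the first level,
$$q_1(\omega,s;w)=\mathbf 1\{z\notin\omega,\ s=L_1(\omega)\}.$$
For $j<J$, let $q_{j+1}(\omega,s;w)$ be the maximum of $\chi(w(\omega',u))$ over all triples $(\omega',b,u)$ such that:

- $(A_j(\omega'),b)$ is usable, and the $b$-th segment of $A_j(\omega')$ is $(A_{j+1}(\omega),z)$;
- $u$ has depth $j$ and is accepted at $\omega'$;
- $s=c_j(A_j(\omega'),b)-\mathrm{pad}_b(u_j)$.

An empty maximum is zero. The set of triples does not depend on $w$.

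For a small $\tau>0$, define
$$e_j(\omega;w)=\max_{u\text{ accepted at }\omega}\big(w(\omega,u)-\tau\big)_++\max_u\ \min\Big\{w(\omega,u),\ \tau\min_{i\le j}q_i(\omega,u_i;w)\Big\},\tag{4}$$
where both maxima are over nodes of depth $j$. This estimates the mass of the true node. The first term uses the tags to find the mass above $\tau$, and the second uses decryption to find the rest. Finally, set
$$\widehat a_j(w)=\mathbb E_\omega\, e_j(\omega;w),\qquad f_R(w)=\tfrac12|w|^2+\Phi(\widehat a(w)).$$
We always take $\tau$ small enough that
$$\zeta:=\frac{4\tau\sqrt{|\Omega|}}{\beta}\le\frac1{19J}.\tag{5}$$
In particular, $\tau\le\beta/4$ and $J\tau\le1$.

**Lemma 3** *Every $f_R$ is $40D$-Lipschitz on $\mathcal W$.*

**Lemma 4** *The parameters $m,N,\tau,p$ can be chosen, depending only on $n$ and $K$, so that for every value of the labels, $F_\theta-\mathbb E_{z,r}f_R$ is $(1/n)$-Lipschitz on $\mathcal W$.*

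**Completing the proof.** We remove the remaining bias by means of a rare extra function. Let
$$f^\circ=F_\theta+(2n-1)\big(F_\theta-\mathbb E_{z,r}f_R\big).$$
By Lemmas 1(c) and 4, its Lipschitz constant is at most $20D+2\le40D$. Given the labels, let $\mathbb P$ return $f^\circ$ with probability $1/(2n)$, and otherwise return $f_R$ for a random record. The mean of $\mathbb P$ is exactly $F_\theta$. By Lemmas 1(a) and 3, Assumptions 2 and 3 hold with $G=40D$ and $\lambda=1$.

With probability at least $1/2$, independently of the labels, all $n$ samples come from records. Conditionally on this event, Lemma 2 shows that $\widehat w$ is independent of the uniform variable $Y$. The true node of depth $J$ has last entry $Y$ at every $\omega$. Hence the conditional expectation of $a_J(\widehat w)$ is at most $1/p\le1/4$.

Excess risk is always nonnegative, so Lemma 1(b) gives
$$\mathbb E\Big[F_\theta(\widehat w)-\min_{\mathcal W}F_\theta\Big]\ge\frac D2=\frac{(40D)^2K}{3200J}\ge\frac{G^2}{\lambda}\cdot\frac K{6400\,n}.$$
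This is an average over the labels, so the bound holds for at least one value of them.

Multiplying the losses by $c_1$ and the norm by $c_2$ changes $(G,\lambda)$ to $(Gc_1/c_2,\ \lambda c_1/c_2^2)$. It multiplies both the risk and $G^2/\lambda$ by $c_1$, and it preserves Assumption 4. Every pair $(G,\lambda)$ can be reached in this way, which proves (1). ∎

## 5. Conclusions and Future Work

For Lipschitz, possibly non-convex losses with a strongly convex expectation, we have determined the worst-case minimax risk over $K$-Euclidean norms up to universal constants. With no restriction on the norm, the rate is $n^{-2/3}$. It is attained by mirror descent, and full access to the sampled functions does not improve it.

We leave three questions open.

1. Our lower bound needs a very large dimension. What is the minimax risk as a joint function of $n$ and $d$?
2. Our bounds are tight over classes of norms. Which geometric quantity determines the risk for a given norm and domain?
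3. For smooth nonnegative losses with small $F_*$, how many samples are needed in a general norm before $O(1/n^2)$-type bounds like those of Zhang et al. (2017) become possible?

## Appendix A. Proof of Lemma 1

The function $(\Lambda_j-2\beta)_+^2$ is the squared distance to a disc, composed with a linear map. It is therefore convex and has a Lipschitz gradient. The last term of (3) is the convolution of a convex Lipschitz function with a probability density, so it is convex and continuously differentiable. Hence $\Phi$ is continuously differentiable.

**(a)** We may ignore the last term of (3), since it is convex. The rest of $F_\theta$ has a Lipschitz gradient. It suffices to show that its second derivative along any segment in $\mathcal W$ with direction $h$ is almost everywhere at least $\|h\|^2$.

Write $\alpha_j=a_j(h)$ and $\alpha_{J+1}=0$. By monotonicity, at a given point the indices with $a_j>\varepsilon$ are $1,\dots,i$ for some $i\ge0$. For $j\le i$ we have $\Lambda_j(a)\ge4\beta$. Use primes for derivatives along the segment. Since $(\Lambda_j')^2+\Lambda_j\Lambda_j''=\Lambda_j(\alpha)^2$,
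$$\big[K(\Lambda_j-2\beta)^2\big]''=2K\Big[\Big(1-\frac{2\beta}{\Lambda_j}\Big)\Lambda_j(\alpha)^2+\frac{2\beta}{\Lambda_j}(\Lambda_j')^2\Big]\ge K\Lambda_j(\alpha)^2 .$$
The second derivative is thus at least
$$Q=\sum_{j=1}^J\big(|h_j|^2-\alpha_j^2\big)+\sum_{j>i}\alpha_j^2+\sum_{j\le i}\Big[K(\alpha_j-\alpha_{j+1})^2+\frac{\alpha_j^2}K\Big].$$
All summands are nonnegative. It follows that $Q\ge|h|^2/K$, and that $Q\ge|h_j|^2$ for $j>i$.

For $j\le i$, sum the inequalities
$$\alpha_l^2-\alpha_{l+1}^2\le2\alpha_l(\alpha_l-\alpha_{l+1})\le K(\alpha_l-\alpha_{l+1})^2+\alpha_l^2/K$$
over $l=j,\dots,i$. This bounds $\alpha_j^2$ by the last two sums in $Q$, so again $Q\ge|h_j|^2$. Hence $Q\ge\|h\|^2$.

**(b)** Let $w^\theta$ put all its mass on the true nodes. Then $|w^\theta|^2=J$ and $a(w^\theta)=(1,\dots,1)$, so
$$F_\theta(w^\theta)\le J\varepsilon+(J/K+K)\le3D.$$
For any $w\in\mathcal W$ we have $|w|^2\ge\sum_j(a_j(w)-\varepsilon)_+^2$. Taking $j=J$ in the maximum gives
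$$F_\theta(w)\ge8D\big(1-a_J(w)-(J+1)\varepsilon\big)\ge6D-8Da_J(w).$$
Subtracting the two bounds proves (b).

**(c)** The partial derivatives of the first term of (3) are at most 1 in absolute value. Moreover, $\sum_j|h_j|\le\sqrt{JK}\,\|h\|\le D\|h\|$.

The gradient of $K(\Lambda_j-2\beta)_+^2$ has $\ell_1$ norm at most $4K|a_j-a_{j+1}|+2/K$. These bounds sum to at most $8K+2D\le10D$. The gradient of the last term has $\ell_1$ norm $8D$. Both inequalities follow, using $|h_j|\le\|h\|$ and $D\le J$. Adding the Lipschitz constant $D$ of $\frac12|w|^2$ gives the bound $20D$.

**(d)** Define $\Phi_t$ by keeping the indices $j\le t$ in the first sum, $j<t$ in the second sum, and $j\le t$ in the maximum. Let $a$ be as in the statement.

For $j\ge t$ we have $a_j\le\beta<\varepsilon$ and $\Lambda_j(a)\le\sqrt2\beta<2\beta$, so the omitted summands vanish near $a$. For $j>t$ and every $U$, the $t$-th entry of the maximum exceeds the $j$-th by at least $\varepsilon/2-\beta>0$. Thus $\Phi=\Phi_t$ near $a$. ∎

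## Appendix B. Proof of Lemma 2

Condition on the pairs $(z_1,r_1),\dots,(z_n,r_n)$, which are independent of the labels. Let $S=\{z_1,\dots,z_n\}$. Call an address $A\in V_j$ *open* if at least $j$ elements of $S$ do not occur in $A$, and *closed* otherwise. We use three facts.

- The address of level $J$ is closed, because $|S|\le n<J$.
- Every label given directly in a record belongs to an open address.
- If $A$ is open and $(A,b)$ is usable for some $z\in S$, then $A^{(b)}$ is open. Indeed, every entry of $A^{(b)}$ occurs in $A$, while $z$ occurs in $A$ but not in $A^{(b)}$.

For a closed address $A\in V_j$, define a *message* $M_j(A)$. It consists of the tags of $L_j(A)$ at the distinct points among $r_1,\dots,r_n$. If $j<J$, it also contains all $m$ sums $L_{j+1}(A^{(b)})+\mathrm{pad}_b(L_j(A))$. For an open address, let $M_j(A)=L_j(A)$. By the facts above, the records are a function of the messages.

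The first $n$ entries of a label are the coefficients of a uniform polynomial of degree less than $n$. By interpolation, the tags at up to $n$ distinct points are jointly uniform, conditionally on the other entries. In particular, the message of level $J$ is independent of $Y$.

Now generate the remaining labels one at a time, from level $J-1$ down to level 1, conditioning at each step on all earlier labels. The message of an open address is uniform. For a closed address, the $m$ sums are jointly uniform because the pads are. Given the pads, the tags are jointly uniform as well.

Each new message is therefore independent of all earlier labels, and hence of the pair consisting of $Y$ and all earlier messages. So the collection of messages is independent of $Y$. ∎

## Appendix C. Proof of Lemma 3

Every coordinate satisfies $|h(\omega,u)|\le\sqrt{|\Omega|}\,\|h\|$, and $\chi$ is $(4/\beta)$-Lipschitz. Hence each $\tau q_i(\omega,s;\cdot)$ is $\zeta$-Lipschitz. Maxima and minima preserve such bounds, so for $w,w+h\in\mathcal W$,
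$$|e_j(\omega;w+h)-e_j(\omega;w)|\le2\|h_j(\omega)\|_2+\zeta\|h\|.\tag{6}$$
Averaging over $\omega$ gives
$$|\widehat a_j(w+h)-\widehat a_j(w)|\le2|h_j|+\zeta\|h\|.\tag{7}$$

The first term of (4) lies in $[0,1-\tau]$. It is nonincreasing in $j$, because prefixes of accepted nodes are accepted. The second term lies in $[0,\tau]$. Therefore
$$\widehat a(w)\in[0,1]^J,\qquad \sum_{j=1}^J|\widehat a_j(w)-\widehat a_{j+1}(w)|\le1+J\tau\le2,$$
and Lemma 1(c) applies at $\widehat a(w)$.

By the chain rule, (5) and (7), the derivative of $f_R$ along a segment with direction $h$ is almost everywhere bounded in absolute value by
$$(D+38D+19J\zeta)\|h\|\le40D\|h\|.\qquad∎$$

## Appendix D. Proof of Lemma 4

Fix the labels and a segment in $\mathcal W$ with direction $h$, where $\|h\|=1$. There are finitely many records, so at almost every point of the segment all the functions $e_j(\omega;\cdot)$ are differentiable along it. Fix such a point $w$, and use primes for these derivatives. It suffices to prove that $\mathbb E_{z,r}|f_R'-F_\theta'|\le1/n$.

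**False nodes are rarely accepted.** Call $r$ *clean* if, for every $\omega$, no false node with $w(\omega,u)\ge\tau$ is accepted at $\omega$. There are at most $J|\Omega|/\tau$ pairs $(\omega,u)$ of mass at least $\tau$. Two distinct symbols have the same tag for at most $\ell_1$ values of $r$. Hence
$$\Pr[r\text{ is not clean}]\le\frac{J|\Omega|\ell_1}{\tau p}.\tag{8}$$

Suppose $r$ is clean. In a neighborhood of $w$ in $\mathcal W$, all accepted false nodes have mass below $\tau\le\beta/4$. This has two consequences in that neighborhood.

- The first term of (4) equals $(w(\omega,\theta_{\le j}(\omega))-\tau)_+$. Thus $|\widehat a_j-a_j|\le\tau$ for every $j$.
- Only true nodes contribute to the scores, and they decrypt correctly. Thus $q_j(\omega,s;\cdot)=0$ whenever $s\ne\theta_j(\omega)$.

**Most of the needed labels are decrypted.** Let $t$ be the first index with $a_t(w)\le\beta$, or $t=J$ if there is none. By Lemma 1(d),
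$$\partial_j\Phi(a(w))=0\qquad\text{for }j>t.\tag{9}$$
For $j<t$, let
$$H_j=\big\{A_j(\omega'):\ w(\omega',\theta_{\le j}(\omega'))>\beta/2\big\}\subset V_j .$$
Since $a_j(w)>\beta$ and masses are at most 1, at least a $\beta/2$ fraction of all $\omega'$ qualify. The map $A_j$ sends the uniform distribution to the uniform distribution, so $H_j$ has density at least $\beta/2$.

Let $\nu_j$ be the fraction of pairs in $V_{j+1}\times[N]$ that are not a segment of any address in $H_j$. The $m$ segments of a uniform address are independent and uniform. Therefore $\beta/2\le(1-\nu_j)^m$, which gives $\nu_j\le\log(2/\beta)/m$.

Say that $z$ *serves* $\omega$ if $z\notin\omega$ and, for every $j<t$, the pair $(A_{j+1}(\omega),z)$ is a segment of some address in $H_j$. Let $\pi_z$ be the fraction of $\omega$ not served by $z$. A union bound gives
$$\mathbb E_z\pi_z\le\pi:=\frac{k_1}N+\frac{J\log(2/\beta)}m.\tag{10}$$

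Suppose $r$ is clean and $z$ serves $\omega$. The ciphertexts for these segments are usable, because $z\notin\omega$ implies $z\notin A_{j+1}(\omega)$. Hence $q_j(\omega,\theta_j(\omega);\cdot)=1$ near $w$ for all $j\le t$. If $x$ denotes the mass of the true node of depth $j\le t$, then near $w$ formula (4) becomes
$$e_j=(x-\tau)_++\min\{x,\tau\}=x.$$

**The derivative is nearly correct.** For clean $r$ and $j\le t$, only unserved $\omega$ contribute to $\widehat a_j'-a_j'$. By (6) and the Cauchy–Schwarz inequality,
$$|\widehat a_j'-a_j'|\le\mathbb E_\omega\Big[\mathbf 1\{z\text{ does not serve }\omega\}\big(3\|h_j(\omega)\|_2+1\big)\Big]\le4\sqrt{\pi_z}.$$
Also, (7) gives $|\widehat a_j'|\le3$ for every $j$.

Let $\mu(\tau)$ be the maximum of $\|\nabla\Phi(x)-\nabla\Phi(y)\|_1$ over $x,y\in[0,1]^J$ with $\|x-y\|_\infty\le\tau$. The function $\mu$ depends only on $n$ and $K$, and $\mu(\tau)\to0$ as $\tau\to0$. For clean $r$, (9) and Lemma 1(c) give
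$$|f_R'-F_\theta'|\le\sum_{j=1}^J|\partial_j\Phi(\widehat a)-\partial_j\Phi(a)|\,|\widehat a_j'|+\sum_{j\le t}|\partial_j\Phi(a)|\,|\widehat a_j'-a_j'|\le3\mu(\tau)+76J\sqrt{\pi_z}.$$
For other $r$, the left side is at most $60D$. Combining this with (8) and (10),
$$\mathbb E_{z,r}|f_R'-F_\theta'|\le76J\sqrt\pi+3\mu(\tau)+\frac{60DJ|\Omega|\ell_1}{\tau p}.$$

Choose $m$, and then $N$, so that the first term is at most $1/(3n)$. This fixes $\Omega$ and $\ell_1$. Next choose $\tau$ satisfying (5) so that the second term is at most $1/(3n)$. Finally choose $p$ so that the third term is at most $1/(3n)$. None of these choices depends on the labels or on the segment. ∎

## Appendix E. Proof of Theorem 1

**Unbiased gradients.** Passing to the affine hull, we may assume that $\mathcal W$ has nonempty interior. Assumption 3 with $t=1/2$ and the Lipschitz condition show that its diameter is at most $4G/\lambda$.

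Let $\gamma=1/(8n)$, let $X$ be uniform on $\mathcal W$, and put
$$\widetilde F(w)=\mathbb E_XF((1-\gamma)w+\gamma X),\qquad g=(1-\gamma)\nabla f((1-\gamma)w+\gamma X).$$
By the theorems of Rademacher and Fubini, $g$ exists almost surely. Dominated convergence shows that its mean is a subgradient of $\widetilde F$ at $w$.

The Lipschitz constant of $\widetilde F$ and the norm $\|g\|_*$ are at most $(1-\gamma)G$, and $\widetilde F$ is $(1-\gamma)^2\lambda$-strongly convex. The ratio $G^2/\lambda$ is therefore unchanged. Since $|\widetilde F-F|\le4\gamma G^2/\lambda$, working with $\widetilde F$ adds at most $G^2/(\lambda n)$ to the excess risk. We now write $F,G,\lambda$ for $\widetilde F$ and its parameters.

**The method.** Fix a convex $G$-Lipschitz function $\psi$ on $\mathbb R^d$ that is $\lambda$-strongly convex on $\mathcal W$. The class of such functions does not depend on $\mathbb P$. It is nonempty, since it contains $x\mapsto\min_{w\in\mathcal W}\{F(w)+G\|x-w\|\}$.

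Start from any $w_1\in\mathcal W$ and $y_1\in\partial\psi(w_1)$. Let $g_t$ be the stochastic gradient at $w_t$ from the $t$-th sample. With $\eta_t=4t^{-2/3}$, set
$$w_{t+1}=\arg\min_{w\in\mathcal W}\ \psi(w)-\langle y_t-\eta_tg_t,w\rangle .$$
By optimality, we can choose $y_{t+1}\in\partial\psi(w_{t+1})$ such that
$$\langle y_{t+1}-y_t+\eta_tg_t,\,w-w_{t+1}\rangle\ge0\qquad\text{for all }w\in\mathcal W.$$
The output is $\widehat w=\frac2{n(n+1)}\sum_{t=1}^ntw_t$.

**The analysis.** Let $w_*$ minimize $F$. Put $\rho_t=\|w_t-w_*\|$ and $B_t=\psi(w_*)-\psi(w_t)-\langle y_t,w_*-w_t\rangle$. Since $\psi$ is convex and $G$-Lipschitz,
$$0\le B_t\le2G\rho_t.\tag{11}$$
The optimality condition and the strong convexity of $\psi$ give
$$\eta_t\langle g_t,w_{t+1}-w_*\rangle\le B_t-B_{t+1}-\tfrac\lambda2\|w_{t+1}-w_t\|^2,$$
and hence
$$\langle g_t,w_t-w_*\rangle\le\frac{B_t-B_{t+1}}{\eta_t}+\frac{\eta_tG^2}{2\lambda}.$$
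Multiply by $t$ and sum. Using $t^{5/3}-(t-1)^{5/3}\le\frac53t^{2/3}$, (11), and then Young's inequality,
$$\sum_{t=1}^nt\langle g_t,w_t-w_*\rangle\le\sum_{t=1}^n\Big(\frac56Gt^{2/3}\rho_t+\frac{2G^2t^{1/3}}\lambda\Big)\le\frac\lambda4\sum_{t=1}^nt\rho_t^2+\frac{3G^2n^{4/3}}\lambda .$$

Let $\bar g_t$ be the conditional mean of $g_t$, and let $Z_t=t\langle\bar g_t-g_t,w_t-w_*\rangle$. Strong convexity gives $F(w_t)-F_*+\frac\lambda2\rho_t^2\le\langle\bar g_t,w_t-w_*\rangle$. Therefore
$$\frac{n(n+1)}2\big(F(\widehat w)-F_*\big)\le\frac{3G^2n^{4/3}}\lambda+\sum_{t=1}^n\Big(Z_t-\frac\lambda4t\rho_t^2\Big).\tag{12}$$
The last sum has nonpositive expectation.

Conditionally on the past, $Z_t$ has mean zero and lies in an interval of length $2tG\rho_t$. By Hoeffding's lemma,
$$\mathbb E\exp\Big(\frac\lambda{2nG^2}\sum_{t=1}^n\Big(Z_t-\frac\lambda4t\rho_t^2\Big)\Big)\le1 .$$
So with probability at least $1-\delta$, the last sum in (12) is at most $2nG^2\log(1/\delta)/\lambda$. Dividing (12) by $n(n+1)/2$ and adding the smoothing error proves the first two claims.

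**The $K$-Euclidean case.** Under Assumption 4, $F$ is $(\lambda/K)$-strongly convex in $|\cdot|$, and $|g_t|\le G$. We use the following result of Lacoste-Julien et al. (2012). For a $\mu$-strongly convex function in Euclidean space, with unbiased subgradients of norm at most $G$, projected stochastic gradient descent with steps $2/(\mu(t+1))$ and linearly weighted averaging has expected error at most $2G^2/(\mu(n+1))$. Taking $\mu=\lambda/K$ and adding the smoothing error proves the last claim. ∎

## Appendix F. Proof of Theorem 4

As in Section 4.2, assume $K^3\le n$, and use the domain, norm and functions $F_\theta$ defined there. Let $\Omega$ be a single point, let every $\Sigma_j$ have size $p\ge2J/\beta$, and let $\theta$ be uniform.

Run the method against a modified oracle that answers the $t$-th query with the value and gradient of
$$\tfrac12|w|^2+\Phi_t(a_1(w),\dots,a_t(w)).$$
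Denote the queries by $w^{(1)},\dots,w^{(n)}$ and the output by $w^{(J)}$. The point $w^{(t)}$ depends only on $\theta_1,\dots,\theta_{t-1}$ and the method's own randomness. Hence $\mathbb E\,a_t(w^{(t)})\le1/p$.

By Markov's inequality and a union bound, with probability at least $1/2$ we have $a_t(w^{(t)})\le\beta$ for all $t\le J$. On this event, Lemma 1(d) shows that every answer agrees with $F_\theta$, so the modified run is the actual run. Lemma 1(b) then gives an error of at least $D$.

The expected error is thus at least $D/2$ for some $\theta$. Since $F_\theta$ is 1-strongly convex and $40D$-Lipschitz, the rescaling at the end of Section 4.2 gives (1). ∎
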